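\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}

\begin{document}

\title{\bf Nonlinear Bipartite Matching by Row Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Berstein and Onn that a convex
function of a fixed number of unary weights can be maximized over bipartite
perfect matchings in polynomial time. The algorithm swaps rows of permutation
matrices and prunes a list, and its analysis rests on one exchange lemma. It
needs no linear programming, no polytopes and no assignment subroutine. We also
shorten the proof of their randomized theorem for arbitrary objectives.
\end{abstract}

\section{Introduction}

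Let $P$ be the set of $n\times n$ permutation matrices, which represent the
perfect matchings of $K_{n,n}$. Integer $n\times n$ matrices $w^1,\dots,w^d$
assign to each edge $(i,j)$ the vector $w_{i,j}:=(w^1_{i,j},\dots,w^d_{i,j})$,
and to each matrix $x$ the {\em weight vector}
$w(x):=\sum_{i,j}x_{i,j}w_{i,j}$. This article concerns the following problem,
introduced by Berstein and Onn \cite{BO}.

\vskip.2cm\noindent
{\bf Nonlinear Bipartite Matching}. The input consists of
$w^1,\dots,w^d\in\Z^{n\times n}$ and a function $f:\R^d\to\R$. The task is to
find $x\in P$ for which $f(w(x))$ is largest (or smallest).

\vskip.2cm\noindent
Access to $f$ is through a {\em comparison oracle}, which tells for
$y,y'\in\Z^d$ whether $f(y)\leq f(y')$; each query counts as one step.
Throughout, $u:=\max|w^k_{i,j}|$. The main result we reprove is
\cite[Theorem 1.1]{BO}.

\begin{theorem}\label{Convex}
Fix $d$. For every $n$, all integer weights and every convex $f:\R^d\to\R$ given
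by a comparison oracle, a perfect matching maximizing $f(w(x))$ can be found
deterministically in time polynomial in $n$ and $u$.
\end{theorem}

The idea is as follows. For a suitable $c\in\R^d$, every maximizer of the linear
function $c\cdot w(x)$ is optimal. We do not know $c$, but matchings with equal
weight vectors are equally good whatever $c$ may be. So we solve the linear
problem by a procedure that only ever chooses between matchings with equal
weight vectors. It never looks at $c$, and hence one run serves all $c$ at once.

We also prove the companion result \cite[Theorem 1.2]{BO}. Here we keep the
known determinant method and only shorten the argument.

\begin{theorem}\label{Random}
Fix $d$. For every $n$, all integer weights and every $f:\R^d\to\R$ given by a
comparison oracle, a randomized algorithm running in time polynomial in $n$ and
$u$ outputs a perfect matching which, with probability at least $1/2$, maximizes
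(or minimizes) $f(w(x))$.
\end{theorem}

Section 2 compares our proofs with the earlier ones and credits the ideas we
borrow. Sections 3 and 4, which are independent of each other, prove Theorems
\ref{Convex} and \ref{Random}.

\section{Earlier Proofs and Related Methods}

We know of two earlier routes to Theorem \ref{Convex}. Both go through the
vertices of the polytope $Q:=\mathrm{conv}\{w(x):x\in P\}$.

The first is that of \cite{BO}, generalized by Berstein, Lee, Onn and Weismantel
\cite{BLOW}. It solves a linear program over the fiber of each point of a grid,
computes a convex hull, and shows that the fibers over vertices of $Q$ are faces
of the Birkhoff polytope. A variant in \cite{BO} avoids the convex hull. It still
needs the argument about faces, Birkhoff's theorem, and a polynomial time
algorithm for finding a vertex of a polytope that need not be integral.

The second is that of Onn and Rozenblit \cite[Theorem 2.3]{ORoz}, building on
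\cite{OR}. It refines the normal fan of $Q$ by that of a zonotope, enumerates the
vertices of the zonotope, and solves a linear assignment problem for each of the
$O((nu)^{d(d-1)})$ resulting directions. One can trade the zonotope for an
exhaustive search over integer directions. One then needs a determinant bound on
the directions exposing the vertices of $Q$, and still the assignment algorithm.

Thus each route consists of a polyhedral reduction and an imported optimization
algorithm. The proof in Section 3 has neither. It solves the linear assignment
problem with unary weights from scratch, and the convex case then costs one
inequality. The only outside facts used are that a convex function on $\R^d$ has
a subgradient at every point, and that a bipartite multigraph with all degrees
two is a disjoint union of even cycles. On the other hand, the earlier routes
apply to many other combinatorial families, while ours uses the structure of
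bipartite matchings.

Several ingredients are classical. Solving an assignment problem by adding one
row and one column at a time, with a shortest path computation at each stage,
goes back to Hoffman and Markowitz \cite{HM}, and our rounds of swaps play the
role of Bellman--Ford iterations. Splitting a union of two matchings in a new way
is the standard proof of exchange properties of optimal assignments; see
\cite{Mur}. Storing one solution per weight is the usual device of
pseudopolynomial dynamic programming. For spanning trees and matroids, lists of
solutions grown by local exchanges appear in Neumann's analysis of a biobjective
evolutionary algorithm \cite{Neu} and in the heuristics of \cite{DHLO}. We are
not aware of an earlier proof of Theorem \ref{Convex} along these lines.

Theorem \ref{Random} belongs to the line of randomized determinant algorithms of
\cite{Lov,MVV,CGM}. Its proof in \cite{BO} uses Schwartz's lemma \cite{Sch},
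interpolation, and a self-reduction which draws new random numbers for each
subproblem and tracks the probability of following one particular optimal
matching. We use the same matrix but draw the random numbers once. A single
Laplace expansion then gives both the probability bound, by Schwartz's argument,
and an error-free recovery of the matching; the isolation lemma of \cite{MVV} is
not needed either. A recent preprint of Du \cite{Du} announces a deterministic
algorithm for the closely related exact bipartite matching problem, by a long
structural induction. We do not use it.

\section{Combinatorial Convex Maximization}

Write $x_i$ for row $i$ of a matrix $x$. For $r=1,\dots,n$, let $P_r$ be the set
of permutation matrices that agree with the identity matrix $I$ in all rows
after row $r$. Thus
$$\{I\}\ =\ P_1\ \subseteq\ P_2\ \subseteq\ \cdots\ \subseteq\ P_n\ =\ P\ .$$
An {\em $r$-swap} exchanges row $r$ with an earlier row; it maps $P_r$ to itself.
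Matrices are compared lexicographically by reading their entries row by row.

\vskip.2cm\noindent{\bf The swap algorithm.}
\begin{enumerate}
\item Put $S:=\{I\}$.
\item In stage $r$, for $r=2,\dots,n$, perform the following round $r$ times.
\begin{enumerate}
\item Add to $S$ all matrices obtained from its current members by one $r$-swap.
\item Among members of $S$ with the same row $r$ and the same weight vector,
keep only the lexicographically largest.
\end{enumerate}
\item Output a member $x$ of $S$ with largest $f(w(x))$.
\end{enumerate}

For the analysis, fix any $c\in\R^d$. For integer matrices $x,z$ write
$x\preceq z$ if
$$(c\cdot w(x),x_{1,1},x_{1,2},\dots,x_{n,n})\ \ \leq_{\rm lex}\ \
(c\cdot w(z),z_{1,1},z_{1,2},\dots,z_{n,n})\ .$$
This is a total order. Since $w$ is linear, inequalities in it can be added and
common terms cancelled. Call $x\in P_r$ an {\em $r$-leader} if it is
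$\preceq$-largest among the members of $P_r$ with the same row $r$. The key fact
is that one can pass from any leader to any other by swaps, visiting only
leaders.

\begin{lemma}\label{Exchange}
If $x$ and $z$ are distinct $r$-leaders, then some $r$-swap turns $x$ into an
$r$-leader $x'$ that agrees with $z$ in more rows than $x$ does.
\end{lemma}

\begin{proof}
Distinct leaders differ in row $r$, so $x_r=z_i$ for some $i<r$. Let $x'$ be $x$
with rows $i$ and $r$ exchanged. Then $x$ differs from $z$ in both of these rows,
whereas $x'_i=z_i$. So $x'$ agrees with $z$ in more rows.

Let $v$ be the $r$-leader with $v_r=x'_r$. The matrix $h:=x+z+v-x'$ has rows
$$h_r=x_r+z_r\,,\qquad h_i=x_i+v_i\,,\qquad h_j=z_j+v_j\quad(j\neq i,r)\ .$$
So $h$ is nonnegative, and all its row and column sums are $1+1+1-1=2$. The
bipartite multigraph it represents is therefore a disjoint union of even cycles,
a double edge being a cycle of length two. Taking alternate edges gives $h=p+q$
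with $p,q\in P$. As $h_j=2I_j$ for $j>r$, both $p$ and $q$ lie in $P_r$, and we
may name them so that $p_r=x_r$ and $q_r=z_r$. Since $x$ and $z$ are leaders,
$$x+z+v-x'\ =\ p+q\ \preceq\ x+z\ .$$
Hence $v\preceq x'$, and so $x'$ is the leader $v$.
\end{proof}

This is all we need for the main theorem.

\vskip.2cm\noindent{\bf Theorem \ref{Convex}.}
{\em Fix $d$. For every $n$, all integer weights and every convex $f:\R^d\to\R$
given by a comparison oracle, a perfect matching maximizing $f(w(x))$ can be
found deterministically in time polynomial in $n$ and $u$.}

\begin{proof}
Run the swap algorithm. Weight vectors of permutation matrices lie in
$\{-nu,\dots,nu\}^d$, so $|S|\leq n(2nu+1)^d$ after each round. There are fewer
than $n^2$ rounds, and step 2(a) multiplies $|S|$ by at most $n$. So the time is
polynomial.

Let $y^*$ be the weight vector of an optimal matching, and let $c$ be a
subgradient of $f$ at $y^*$, that is, $f(y)\geq f(y^*)+c\cdot(y-y^*)$ for all
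$y$. Define $\preceq$ using this $c$, and let $m^r$ be the $\preceq$-largest
member of $P_r$. Initially $S$ contains $m^1=I$. We show by induction that $S$
contains $m^r$ at the end of stage $r$.

Throughout stage $r$ we have $S\subseteq P_r$, and step 2(b) deletes a matrix
only in favor of a $\preceq$-larger one with the same row $r$. So it never
deletes an $r$-leader. Now $m^r$ is an $r$-leader, and so is $m^{r-1}$, because
$P_{r-1}=\{x\in P_r:x_r=I_r\}$. They differ in at most $r$ rows. By Lemma
\ref{Exchange}, a sequence of $r$-swaps of length at most $r$ leads from
$m^{r-1}$ to $m^r$ through $r$-leaders. The first of these leaders is in $S$ when
the stage begins, so the one reached by $t$ swaps is in $S$ from round $t$ to the
end of the stage. This completes the induction.

Thus the final $S$ contains $m^n$, which maximizes $c\cdot w(x)$ over $P$.
Therefore
$$f(w(m^n))\ \geq\ f(y^*)+c\cdot(w(m^n)-y^*)\ \geq\ f(y^*)\ ,$$
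and the output is optimal.
\end{proof}

The induction works for every $c$, and $S$ depends on neither $c$ nor $f$. So, as
a byproduct, $S$ contains a matching over each vertex of $Q$. We close the
section by tracing the proof on the instance used in \cite[Section 3]{BO}.

\begin{example}
Let $d=2$, $n=4$, $f(y)=y_1^2+y_2^2$, and
$$(w_{i,j})\ =\ \begin{pmatrix}
(1,1)&(0,1)&(0,0)&(0,1)\\
(1,0)&(0,0)&(0,1)&(1,1)\\
(1,0)&(1,0)&(0,1)&(0,0)\\
(0,1)&(0,1)&(0,0)&(1,0)
\end{pmatrix}.$$
Here $y^*=(2,4)$ and $c=(4,8)$. Denote a matching by the list of columns matched
to rows $1,2,3,4$. The proof follows the leaders
$$m^1=m^2=1234\ \longrightarrow\ m^3=1324\ \longrightarrow\ 1423\
\longrightarrow\ m^4=1432\ ,$$
with weight vectors $(2,2),(3,2),(3,2),(2,4)$. The middle two have the same
weight vector, and both survive stage $4$ because they differ in row $4$.
\end{example}

\section{Randomized Nonlinear Optimization}

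Now let $f$ be arbitrary. Reversing the oracle turns minimization into
maximization. Adding $u$ to all weights translates the weight vectors of all
perfect matchings by $(nu,\dots,nu)$, which can be undone in the queries. So,
after doubling $u$, we may assume that we maximize and that all weights lie in
$\{0,\dots,u\}$.

Write $[n]:=\{1,\dots,n\}$. Let $s$ be the power of two with $2n\leq s<4n$, and
draw $a_{i,j}\in[s]$, for $i,j\in[n]$, independently and uniformly. Let
$b_1,\dots,b_d$ be variables and put $b^y:=\prod_k b_k^{y_k}$. For
$J\subseteq[n]$ with $|J|=r$, define integers $g(J,y)$, $y\in\Z^d$, by
$$\det\left(a_{i,j}\,b^{w_{i,j}}\right)_{i\in[r],\,j\in J}\ =\
\sum_y g(J,y)\,b^y\ .$$
The empty determinant is $1$, so $g(\emptyset,y)$ is $1$ for $y=0$ and $0$
otherwise. For $r\geq1$, expansion along row $r$ gives
\begin{equation}\label{Laplace}
g(J,y)\ =\ \sum_{j\in J}\pm\,a_{r,j}\;g(J\setminus\{j\},\,y-w_{r,j})\ .
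\end{equation}

These coefficients can be read off one integer determinant, by Kronecker's
substitution. We use the fact that the determinant of an integer matrix is
computable in time polynomial in its bit size \cite{Edm}.

\begin{lemma}\label{Digits}
For fixed $d$, given $J$ and the $a_{i,j}$, all nonzero $g(J,y)$ can be listed in
time polynomial in $n$ and $u$.
\end{lemma}

\begin{proof}
Put $q:=nu+1$ and $t:=2\,n!\,s^n+1$. Each $y$ with $g(J,y)\neq0$ lies in
$\{0,\dots,q-1\}^d$, where the map $e(y):=\sum_k y_kq^{k-1}$ is injective.
Substituting $b_k:=t^{q^{k-1}}$ gives an integer matrix with entries of
$O(q^d\log t)$ bits and determinant $\sum_y g(J,y)\,t^{e(y)}$. Since
$|g(J,y)|\leq n!\,s^n<t/2$, the $g(J,y)$ are the digits in the unique base $t$
expansion of this integer with digits in $(-t/2,t/2)$.
\end{proof}

Next we show that any given attainable weight vector is likely to be listed.

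\begin{lemma}\label{Survive}
If $y$ is the weight vector of a perfect matching, then $g([n],y)\neq0$ with
probability at least $1/2$.
\end{lemma}

\begin{proof}
Let the matching be $\{(i,j_i):i\in[n]\}$, and put
$g_r:=g(\{j_1,\dots,j_r\},\sum_{i\leq r}w_{i,j_i})$, so that $g_0=1$ and
$g_n=g([n],y)$. By (\ref{Laplace}), $g_r=\pm a_{r,j_r}g_{r-1}+\gamma_r$, where
neither $g_{r-1}$ nor $\gamma_r$ depends on $a_{r,j_r}$. Fix all the other
$a_{i,j}$. If $g_{r-1}\neq0$, then at most one value of $a_{r,j_r}$ gives
$g_r=0$. So the event that $g_{r-1}\neq0$ and $g_r=0$ has probability at most
$1/s$. If $g_n=0$ then one of these $n$ events occurs, and $n/s\leq1/2$.
\end{proof}

It remains to recover a matching, which (\ref{Laplace}) does with no further
randomness.

\vskip.2cm\noindent{\bf Theorem \ref{Random}.}
{\em Fix $d$. For every $n$, all integer weights and every $f:\R^d\to\R$ given by
a comparison oracle, a randomized algorithm running in time polynomial in $n$ and
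$u$ outputs a perfect matching which, with probability at least $1/2$, maximizes
(or minimizes) $f(w(x))$.}

\begin{proof}
Draw the $a_{i,j}$ and list the vectors $y$ with $g([n],y)\neq0$. If there are
none, output $I$. Otherwise use the oracle to pick a listed vector $\hat y$ with
largest value of $f$, and put $(J,y):=([n],\hat y)$. For $r=n,\dots,1$, find
$j\in J$ with $g(J\setminus\{j\},y-w_{r,j})\neq0$, match $r$ to $j$, and replace
$(J,y)$ by $(J\setminus\{j\},y-w_{r,j})$. Such a $j$ exists by (\ref{Laplace}),
because $g(J,y)\neq0$ holds throughout. At the end $g(\emptyset,y)\neq0$, so
$y=0$, and the perfect matching obtained has weight vector $\hat y$. Output it.

This takes at most $n^2+1$ applications of Lemma \ref{Digits}, and hence
polynomial time. By Lemma \ref{Survive}, the weight vector of a fixed optimal
matching is listed with probability at least $1/2$, and in that event the output
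is optimal.
\end{proof}

\end{document}
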